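\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ct}{\mathcal{T}}

\begin{document}

\title{A short proof of the existence of a Nash equilibrium in a Dynkin game
with finitely many dates and risk measures induced by BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the non-zero-sum Dynkin game of Grigorova and Quenez. Two agents
choose stopping times on a finite grid, and a simultaneous stop is attributed to
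the first agent. The payoffs are square-integrable and are assessed by
$g$-expectations whose drivers are Lipschitz and satisfy the usual condition for
monotonicity. We give a short proof that this game has a Nash equilibrium point.
The rule for ties allows one to treat the agents as moving in turn, so a single
backward induction on the dates suffices. No optimal stopping theory, iteration
of best responses or passage to the limit is needed. The proof also shows that
the order condition and the terminal condition previously imposed on the payoffs
can be dropped.
\end{abstract}

\section{Introduction}

Non-linear backward stochastic differential equations (BSDEs) go back to Pardoux
and Peng \cite{PP}. A BSDE with driver $g$ assigns to a future payoff a present
value, called its $g$-expectation, and the opposite of this value serves as a
dynamic measure of risk (cf.\ \cite{Peng}, \cite{QS}). Stopping games originate
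in the work of Dynkin \cite{Dynkin} and Neveu \cite{Neveu}. For their
non-zero-sum versions under classical expectations, see \cite{Morimoto},
\cite{Ohtsubo}, \cite{SS}, \cite{HZ} and the survey \cite{Kifer}.

Grigorova and Quenez \cite{GQ} brought the two subjects together in the following
non-zero-sum game. Each of two agents chooses a stopping time with values in a
finite grid $0=t_0<\dots<t_n=T$, and the game ends at the earlier of the two
times. Agent $i$ receives $X^i$ if he or she has ended the game, and $Y^i$
otherwise. A tie counts as a stop by agent~1. The payoffs are square-integrable,
and each agent assesses them by a monotone $g$-expectation with his or her own
Lipschitz driver. The main theorem of \cite{GQ} (Theorem~4.1 there) states that a
Nash equilibrium point exists, provided that
\begin{equation}\label{order}
X^i\le Y^i\quad\text{and}\quad X^i_T=Y^i_T,\qquad i=1,2.
\end{equation}

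The proof in \cite{GQ} follows the method of Hamad\`ene and Zhang \cite{HZ}. It
first develops optional sampling and Snell envelopes for $g$-expectations. It then
solves an infinite sequence of optimal stopping problems and modifies their
solutions so as to obtain two monotone sequences of stopping times. The delicate
part is to show that the modified times are still best responses. Finally, it
passes to the limit by a stability theorem for BSDEs. The only other proof that we
know is that of Grigorova, Quenez and Yuan \cite{GQY}. It covers more general
evaluations and Bermudan strategies, uses the same iteration, and also assumes
\eqref{order}.

In this paper we prove the theorem of \cite{GQ} without any of these steps, and
without \eqref{order}. The starting point is that, at a given date, the decision
of agent~2 matters only if agent~1 does not stop. Agent~2 can therefore decide as
if agent~1 were going to continue, and agent~1 can then respond to that decision.
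This turns an equilibrium of the game starting at $t_{k+1}$ into an equilibrium of
the game starting at $t_k$. The whole proof consists of one identity
(Proposition~\ref{onestep}) and one induction (Theorem~\ref{main}). From BSDE
theory it takes only existence, uniqueness and monotonicity, which are also taken
for granted in \cite{GQ}.

The principle we apply is classical: it is the backward induction of Kuhn
\cite{Kuhn} for finite games of perfect information. Under classical expectations,
backward recursions are familiar for zero-sum Dynkin games (cf.\ \cite{Neveu},
\cite{Kifer}). It is also well known that finite-horizon non-zero-sum stopping
games have equilibria in randomized strategies, as recalled in \cite{SS}. Stopping
games with a priority rule have their own literature, for instance
\cite{Ferenstein} and, with a recursive construction for random priorities,
\cite{RS}. Our contribution is to observe that Kuhn's argument applies to the game
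of \cite{GQ}. Since it involves no randomization, it does not require the
evaluations to be linear or concave.

Section~\ref{sect_framework} fixes the notation and states the two facts on BSDEs
that we use. Section~\ref{sect_game} describes the game and contains the proof.
Section~\ref{sect_further} derives the optimal stopping theorem of \cite{GQ} as a
special case, treats more than two agents, and indicates the limits of the method.

\section{The framework}\label{sect_framework}

The setting is that of \cite{GQ}. Fix $T>0$ and a $\sigma$-finite measure space
$(E,\mathcal K,\nu)$. A complete probability space $(\Omega,\cf,P)$ carries a real
Brownian motion $W$ and an independent Poisson random measure with compensator
$dt\otimes\nu(de)$. We write $\tilde N$ for the compensated measure,
$(\cf_t)_{t\in[0,T]}$ for the completed natural filtration, $\mathcal P$ for the
predictable $\sigma$-algebra, and $L^2_\nu$ for $L^2(E,\mathcal K,\nu)$. Relations
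between random variables hold almost surely.

\begin{definition}[Lipschitz driver]
A \emph{Lipschitz driver} is a
$\mathcal P\otimes\mathcal B(\R^2)\otimes\mathcal B(L^2_\nu)$-measurable real
function $g(\omega,t,y,z,\ell)$ which is Lipschitz in $(y,z,\ell)$, uniformly for
$dP\otimes dt$-almost every $(\omega,t)$, and which satisfies
$\E\int_0^T|g(t,0,0,0)|^2dt<\infty$.
\end{definition}

\noindent\textbf{Existence and uniqueness} (\cite{TL}, \cite{BBP}).
Let $g$ be a Lipschitz driver, $0\le a\le b\le T$ and $\xi\in L^2(\cf_b)$. The BSDE
\begin{equation}\label{bsde}
U_t=\xi+\int_t^b g(s,U_s,Z_s,\ell_s)\,ds-\int_t^b Z_s\,dW_s
-\int_t^b\!\!\int_E\ell_s(e)\,\tilde N(ds,de),\qquad t\in[a,b],
\end{equation}
has a unique solution $(U,Z,\ell)$ such that $U$ is adapted and right-continuous
with left limits, $Z$ and $\ell$ are predictable on $]a,b]$, and
$\E\big[\sup_{t\in[a,b]}|U_t|^2+\int_a^b(|Z_s|^2+\|\ell_s\|_\nu^2)\,ds\big]<\infty$.

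\medskip
We set $\ce^g_{t,b}(\xi):=U_t\in L^2(\cf_t)$; by uniqueness, this does not depend
on $a\le t$. For a stopping time $\tau\le T$ and $\xi\in L^2(\cf_\tau)$, the
notation is extended by
\[
\ce^g_{t,\tau}(\xi):=\ce^{g^\tau}_{t,T}(\xi),\qquad\text{where }
g^\tau(s,\cdot):=g(s,\cdot)\,\I_{\{s\le\tau\}}.
\]
The \emph{risk} at time $t$ of the payoff $\xi$, received at time $\tau$, is
$-\ce^g_{t,\tau}(\xi)$. The following is the standing assumption of \cite{GQ}.

\begin{Assumption}\label{ass}
There are a constant $K$ and a
$\mathcal P\otimes\mathcal B(\R^2)\otimes\mathcal B((L^2_\nu)^2)$-measurable map
$\theta=\theta_t^{y,z,\ell_1,\ell_2}(\omega)$ with values in $L^2_\nu$ such that,
$dP\otimes dt$-a.e.\ and for all $(y,z,\ell_1,\ell_2)$,
\[
g(t,y,z,\ell_1)-g(t,y,z,\ell_2)\ge\langle\theta,\ell_1-\ell_2\rangle_\nu,
\qquad \theta\ge-1\ \ \nu\text{-a.e.},\qquad\|\theta\|_\nu\le K.
\]
\end{Assumption}

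It is used only through the comparison theorem, in the following form.

\medskip
\noindent\textbf{Monotonicity} (\cite[Theorem 4.2 and Proposition 3.2]{QS}).
If the Lipschitz driver $g$ satisfies Assumption~\ref{ass}, then for
$0\le a\le b\le T$ and $\xi,\xi'\in L^2(\cf_b)$,
\begin{equation}\label{mono}
\xi\le\xi'\quad\Longrightarrow\quad\ce^g_{a,b}(\xi)\le\ce^g_{a,b}(\xi').
\end{equation}

\section{The non-zero-sum Dynkin game in discrete time}\label{sect_game}

Fix dates $0=t_0<\dots<t_n=T$, and let $\ct_k$ be the set of stopping times with
values in $\{t_k,\dots,t_n\}$. Let $f_1,f_2$ be Lipschitz drivers. Let
$X^1,X^2,Y^1,Y^2$ be processes indexed by the dates, with
\begin{equation}\label{integ}
X^i_{t_k},\,Y^i_{t_k}\in L^2(\cf_{t_k}),\qquad i=1,2,\quad k=0,\dots,n.
\end{equation}
We do not assume \eqref{order}. When the agents play $\tau_1,\tau_2\in\ct_k$, they
receive at time $\tau_1\wedge\tau_2$ the payoffs
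\begin{align*}
I^1(\tau_1,\tau_2)&:=X^1_{\tau_1}\I_{\{\tau_1\le\tau_2\}}
+Y^1_{\tau_2}\I_{\{\tau_2<\tau_1\}},\\
I^2(\tau_1,\tau_2)&:=Y^2_{\tau_1}\I_{\{\tau_1\le\tau_2\}}
+X^2_{\tau_2}\I_{\{\tau_2<\tau_1\}},
\end{align*}
which belong to $L^2(\cf_{\tau_1\wedge\tau_2})$. For agent $i$, minimizing the risk
at time $t_k$ means maximizing
\[
J^i_k(\tau_1,\tau_2):=
\ce^{f_i}_{t_k,\tau_1\wedge\tau_2}\big(I^i(\tau_1,\tau_2)\big).
\]

\begin{definition}[Nash equilibrium point]
A pair $(\tau_1^*,\tau_2^*)\in\ct_k\times\ct_k$ is a \emph{Nash equilibrium point
at time $t_k$} if, for every $\tau\in\ct_k$,
\[
J^1_k(\tau,\tau_2^*)\le J^1_k(\tau_1^*,\tau_2^*)\qquad\text{and}\qquad
J^2_k(\tau_1^*,\tau)\le J^2_k(\tau_1^*,\tau_2^*).
\]
\end{definition}

For $k=0$, this is the notion of equilibrium of \cite{GQ}.

\subsection{A preliminary result}

Fix $k<n$. A strategy in $\ct_k$ amounts to a decision at $t_k$ together with a
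strategy for the later dates. Indeed, for $A\in\cf_{t_k}$ and
$\sigma\in\ct_{k+1}$, the random time
\[
[A,\sigma]:=t_k\I_A+\sigma\I_{A^c}
\]
belongs to $\ct_k$, and every $\tau\in\ct_k$ has this form, with
$A=\{\tau=t_k\}$ and $\sigma=\tau\vee t_{k+1}$. For
$\sigma_1,\sigma_2\in\ct_{k+1}$, we define the \emph{continuation values}
\[
C^i(\sigma_1,\sigma_2):=
\ce^{f_i}_{t_k,t_{k+1}}\big(J^i_{k+1}(\sigma_1,\sigma_2)\big)\in L^2(\cf_{t_k}),
\qquad i=1,2.
\]

\begin{proposition}\label{onestep}
Let $\tau_1=[A,\sigma_1]$ and $\tau_2=[B,\sigma_2]$, where $A,B\in\cf_{t_k}$ and
$\sigma_1,\sigma_2\in\ct_{k+1}$. Then
\begin{equation}\label{step}
\big(J^1_k(\tau_1,\tau_2),\,J^2_k(\tau_1,\tau_2)\big)=
\begin{cases}
(X^1_{t_k},\,Y^2_{t_k})&\text{on }A,\\[2pt]
(Y^1_{t_k},\,X^2_{t_k})&\text{on }A^c\cap B,\\[2pt]
\big(C^1(\sigma_1,\sigma_2),\,C^2(\sigma_1,\sigma_2)\big)&\text{on }A^c\cap B^c.
\end{cases}
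\end{equation}
\end{proposition}

The proof uses the standard device of multiplying a BSDE by an indicator, as in
the zero-one law of \cite{Peng} and in the appendix of \cite{GQ}.

\begin{proof}
Fix $i$, and put $g:=f_i$, $G:=A^c\cap B^c$ and
\[
\tau:=\tau_1\wedge\tau_2,\quad\xi:=I^i(\tau_1,\tau_2),\qquad
\sigma:=\sigma_1\wedge\sigma_2,\quad\eta:=I^i(\sigma_1,\sigma_2).
\]
On $G$ we have $(\tau,\xi)=(\sigma,\eta)$. On $G^c$ we have $\tau=t_k$, and $\xi$
is the $i$-th entry in the first two lines of \eqref{step}. In particular, both
$\I_G$ and $\I_{G^c}\xi$ are $\cf_{t_k}$-measurable.

Let $(U,Z,\ell)$ solve the BSDE on $[t_k,T]$ with driver $g^\sigma$ and terminal
condition $\eta$. The triple
\[
(\bar U,\bar Z,\bar\ell):=(\I_GU+\I_{G^c}\xi,\ \I_GZ,\ \I_G\ell)
\]
has the measurability and integrability required of a solution on $[t_k,T]$. For
$s>t_k$ we have
$g^\tau(s,\bar U_s,\bar Z_s,\bar\ell_s)=\I_G\,g^\sigma(s,U_s,Z_s,\ell_s)$, since
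the two sides coincide on $G$ and vanish on $G^c$. Now multiply the equation for
$U$ by $\I_G$, which passes inside the stochastic integrals, and add
$\I_{G^c}\xi$ to both sides. We find that $(\bar U,\bar Z,\bar\ell)$ solves the
BSDE on $[t_k,T]$ with driver $g^\tau$ and terminal condition $\xi$. By uniqueness,
\[
J^i_k(\tau_1,\tau_2)=\I_GU_{t_k}+\I_{G^c}\xi.
\]
Finally, $\sigma\ge t_{k+1}$, so on $[t_k,t_{k+1}]$ the triple $(U,Z,\ell)$ solves
the BSDE with driver $g$ and terminal condition
$U_{t_{k+1}}=J^i_{k+1}(\sigma_1,\sigma_2)$. Hence
$U_{t_k}=C^i(\sigma_1,\sigma_2)$.
\end{proof}

\subsection{Construction of a Nash equilibrium point}

\begin{theorem}\label{main}
Let $f_1,f_2$ be Lipschitz drivers satisfying Assumption~\ref{ass}, and let the
payoffs satisfy \eqref{integ}. Then, for each $k\in\{0,\dots,n\}$, the game has a
Nash equilibrium point at time $t_k$.
\end{theorem}

Theorem 4.1 of \cite{GQ} is the case $k=0$, under the additional hypothesis
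\eqref{order}.

\begin{proof}
We argue by backward induction on $k$. The case $k=n$ is clear, since
$\ct_n=\{T\}$. Let $k<n$, let $(\sigma_1^*,\sigma_2^*)$ be a Nash equilibrium
point at time $t_{k+1}$, and write $c^i:=C^i(\sigma_1^*,\sigma_2^*)$. Define, in
this order,
\begin{equation}\label{rule}
B:=\{X^2_{t_k}\ge c^2\},\qquad
D:=Y^1_{t_k}\I_B+c^1\I_{B^c},\qquad
A:=\{X^1_{t_k}\ge D\}.
\end{equation}
Thus agent 2 stops on $B$, and $D$ is what agent 1 then obtains by not stopping.
The sets $A$ and $B$ belong to $\cf_{t_k}$, so $\tau_1^*:=[A,\sigma_1^*]$ and
$\tau_2^*:=[B,\sigma_2^*]$ belong to $\ct_k$.

Let $\tau=[H,\sigma]$ be any element of $\ct_k$. The induction hypothesis and
\eqref{mono} give $C^1(\sigma,\sigma_2^*)\le c^1$ and
$C^2(\sigma_1^*,\sigma)\le c^2$. Therefore, by \eqref{step},
\begin{align*}
J^1_k(\tau,\tau_2^*)&\le X^1_{t_k}\I_H+D\,\I_{H^c}
\ \le\ \max(X^1_{t_k},D),\\
J^2_k(\tau_1^*,\tau)&\le Y^2_{t_k}\I_A+\big(X^2_{t_k}\I_H+c^2\I_{H^c}\big)\I_{A^c}
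\ \le\ Y^2_{t_k}\I_A+\max(X^2_{t_k},c^2)\,\I_{A^c}.
\end{align*}
By \eqref{step} and \eqref{rule}, the right-hand sides are equal to
$J^1_k(\tau_1^*,\tau_2^*)$ and $J^2_k(\tau_1^*,\tau_2^*)$ respectively. Hence
$(\tau_1^*,\tau_2^*)$ is a Nash equilibrium point at time $t_k$.
\end{proof}

\begin{Remark}\label{explicit}
The construction is explicit. Let $V^i_k$ be the value of $J^i_k$ at the
equilibrium built at time $t_k$, and let $c^i_k,B_k,D_k,A_k$ denote the objects in
\eqref{rule} at that step. Then $(V^1_n,V^2_n)=(X^1_T,Y^2_T)$ and, for $k<n$,
\[
c^i_k=\ce^{f_i}_{t_k,t_{k+1}}(V^i_{k+1}),\qquad
V^1_k=\max(X^1_{t_k},D_k),\qquad
V^2_k=Y^2_{t_k}\I_{A_k}+\max(X^2_{t_k},c^2_k)\,\I_{A_k^c}.
\]
This requires $2n$ one-period BSDEs in all. Starting from $t_k$, agent~1 stops at
the first date $t_j\ge t_k$ such that $A_j$ occurs, and agent~2 at the first date
$t_j\ge t_k$ such that $B_j$ occurs, where $A_n=B_n:=\Omega$. The same sets serve
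for every starting date, and in this sense the equilibrium is subgame perfect.
\end{Remark}

\section{Further developments}\label{sect_further}

The optimal stopping theorem on which the proof in \cite{GQ} rests (Theorem~3.2
there) now follows from the result on the game.

\begin{corollary}
Let $g$ be a Lipschitz driver satisfying Assumption~\ref{ass}, and let
$\xi_{t_k}\in L^2(\cf_{t_k})$ for $k=0,\dots,n$. Define $S_n:=\xi_T$,
$S_k:=\max\big(\xi_{t_k},\ce^g_{t_k,t_{k+1}}(S_{k+1})\big)$ for $k<n$, and
$\hat\tau_k:=\min\{t_j:\ j\ge k,\ S_j=\xi_{t_j}\}$. Then, for every $k$,
\[
S_k=\ce^g_{t_k,\hat\tau_k}(\xi_{\hat\tau_k})
=\operatorname*{ess\,sup}_{\tau\in\ct_k}\ce^g_{t_k,\tau}(\xi_\tau).
\]
\end{corollary}

\begin{proof}
Take $f_1=g$, $X^1=Y^1=\xi$, $f_2=0$, $X^2=0$ and $Y^2=1$. The recursion of
Remark~\ref{explicit} gives $V^2_k=1$, $B_k=\varnothing$, $V^1_k=S_k$ and
$A_k=\{S_k=\xi_{t_k}\}$ for all $k<n$. The equilibrium at time $t_k$ is thus
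$(\hat\tau_k,T)$. Since $J^1_k(\tau,T)=\ce^g_{t_k,\tau}(\xi_\tau)$, the claim is
the equilibrium property for agent~1.
\end{proof}

\begin{Remark}[Several agents]
Consider $m$ agents with Lipschitz drivers satisfying Assumption~\ref{ass}. Suppose
that agent $i$ receives $R^{i,j}_{t_k}\in L^2(\cf_{t_k})$ when the game ends at
$t_k$ and $j$ is the smallest index of an agent who stops then. A Nash equilibrium
point again exists. The proof of Proposition~\ref{onestep} is unchanged, with $G$
the event that nobody stops at $t_k$. In place of \eqref{rule}, set
$D^{i,m+1}:=c^i$ and, for $j=m,\dots,1$, let agent $j$ stop at $t_k$ on $A^j$, where
\[
A^j:=\{R^{j,j}_{t_k}\ge D^{j,j+1}\},\qquad
D^{i,j}:=R^{i,j}_{t_k}\I_{A^j}+D^{i,j+1}\I_{(A^j)^c}\quad(1\le i\le m).
\]
On $A^1\cup\dots\cup A^{i-1}$, a deviation by agent $i$ leaves $J^i_k$ unchanged.
Outside this set it yields at most $\max(R^{i,i}_{t_k},D^{i,i+1})=D^{i,i}$, which
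is what agent $i$ obtains there without deviating.
\end{Remark}

\begin{Remark}[Limits of the method]
The rule for ties cannot be replaced by arbitrary payoffs for simultaneous stops
(cf.\ \cite[Remark 2.4]{HHM}). For instance, with $n=1$, $f_1=f_2=0$ and
$I^1=-I^2=\I_{\{\tau_1=\tau_2\}}$, the game is matching pennies, which has no
equilibrium in stopping times. The induction also needs finitely many dates. It
does not give the theorem of \cite{GQY}, where infinitely many dates may
accumulate at $T$, nor any result in continuous time.
\end{Remark}

\end{document}
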